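\documentclass[onecolumn,notitlepage,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Coherent Critical Rhythmogenesis in Noisy Linear Networks\\ via Local Spike Timing Dependent Plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gamma oscillations can be coherent across cortical columns, although every column is noisy and every synapse senses only the neurons that it joins. Socolovsky and Shamir proposed that spike timing dependent plasticity (STDP) makes a rhythm robust by holding a circuit on its bifurcation line. Their analysis concerns one noiseless pair of populations, and leaves open whether the mechanism can organize a large, noisy and heterogeneous network.

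We answer this question for a linear rate model in the limit of slow learning. The model has $N$ excitatory-inhibitory columns with a common delay and time constant. They are joined by weak, fixed, symmetric connections on any connected graph, and are driven by weak noise whose intensity $\sigma^2$ need not vanish as $N$ grows. The local excitatory synapse of each column follows its own anti-Hebbian, potentiation-dominated rule, which is arbitrary within fixed bounds. We prove that learning has a fixed point. If the effective noise levels are nearly equal, it is unique and attracts all stable initial weights at a rate independent of $N$. At every fixed point, the largest loss of correlation between two columns is of order $\min(1,\sigma^2\mathcal R)$, where $\mathcal R$ is the largest effective resistance of the network. When $\sigma^2\mathcal R$ is small, activity condenses into one extended mode whose frequency is independent of the rules up to $O(\sigma^2/N)$. On periodic lattices, criticality is reached as $N\to\infty$ at some positive noise level if and only if the random walk along the connections is transient. On the nearest-neighbor square lattice, with noise small compared with the lateral weight, criticality is missed by an exponentially small margin and gamma power has a $1/f$ spectrum over an exponentially wide band.
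\end{abstract}

\maketitle

\section{Introduction}

Oscillations in the gamma band accompany sensation, attention and memory \cite{buzsaki}. Two of their features concern the tissue as a whole. They can be synchronized between separate cortical columns \cite{gray}. Their power also fluctuates over a wide range of slow timescales, with a spectrum close to $1/f$ \cite{leopold}, and similar scaling is seen in slower rhythms \cite{linkenkaer}.

A delayed loop between an excitatory and an inhibitory population can generate gamma if its weights are suitably tuned \cite{roxin}. Socolovsky and Shamir \cite{ss} argued that spike timing dependent plasticity (STDP) can do this tuning without being tuned itself. In their model a temporally asymmetric rule pushes the weights toward the bifurcation line from both sides, so that the bifurcation sets the frequency. They named this mechanism \emph{critical rhythmogenesis} and put it forward as a general source of robustness.

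Two difficulties appear beyond a single noiseless loop. First, noise smooths out the discontinuity on which the mechanism rests. Second, in a network of many unequal loops, the first mode to become critical may be confined to a few of them. A rhythm shared by the whole network requires every loop to be matched to its neighbors, and no synapse can observe whether this has been achieved.

Here we determine when local STDP overcomes both difficulties. We work with linear rate dynamics, slow learning, weak noise, a common delay and time constant, and weak symmetric lateral connections. The local excitatory synapses follow anti-Hebbian, potentiation-dominated rules that may differ from column to column. In this setting the outcome is decided by the geometry of the lateral connections, and the rules enter only through constants.

We begin with the learning dynamics, and then describe the network, its phase diagram and its correlations. Next we show that learning has fixed points, and that it converges globally when the effective noise levels are nearly equal (Theorem~\ref{thm:flow}). For every fixed point we then obtain two-sided estimates of the distance from the bifurcation (Theorem~\ref{thm:gap}), of the coherence between columns (Theorem~\ref{thm:coh}) and, on nearest-neighbor lattices, of the spectrum of gamma power (Theorem~\ref{thm:spec}). We close with the relation to earlier work and the limits of the analysis.

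\section{STDP dynamics}

Column $i\in\{1,\dots,N\}$ contains an excitatory and an inhibitory population, with rates $m_{E,i}$ and $m_{I,i}$. The weight $J_{E,i}$ from the first to the second is plastic. A pair of spikes with lag $\Delta=t_{\rm post}-t_{\rm pre}$ changes it by $\lambda K_i(\Delta)$, where $\lambda$ is the learning rate and $K_i$ is the learning window of that column. Slow learning is described by the averaged equation \cite{kempter,luz,ss}
\begin{equation}\label{eq:stdp}
\dot J_{E,i}=\lambda F_i,\qquad
F_i=\int_{-\infty}^{\infty}K_i(\Delta)\,\langle m_{I,i}(t+\Delta)\,m_{E,i}(t)\rangle\,d\Delta .
\end{equation}
The average is taken in the stationary state of the network at the current weights. We take Eq.~(\ref{eq:stdp}) as the definition of the learning dynamics. Weights are clipped at zero: when $J_{E,i}=0$, the drive $F_i$ is replaced by $\max(F_i,0)$.

Let $d>0$ be the delay, in units of the neuronal time constant. A single loop loses stability at the frequency $\omega_d$ and loop gain $\nu_d$ given by \cite{roxin}
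\begin{equation}
\omega_d d+\arctan\omega_d=\pi/2,\qquad \nu_d=1+\omega_d^2 .
\end{equation}
Two numbers summarize a window:
\begin{equation}
a_i=\int K_i(\Delta)\,d\Delta,\qquad b_i=-\int K_i(\Delta)\sin(\omega_d\Delta)\,d\Delta .
\end{equation}
We call the rule potentiation-dominated if $a_i>0$ and anti-Hebbian if $b_i>0$. Fix a number $\Lambda$, as large as desired. Our only assumption on the rules is
\begin{itemize}
\item[(A1)] $\int(1+|\Delta|)\,|K_i(\Delta)|\,d\Delta\le\Lambda$, \ $a_i\ge1/\Lambda$ \ and \ $b_i\ge1/\Lambda$.
\end{itemize}
For example, the anti-Hebbian rule of Ref.~\cite{ss} equals $\tau_+^{-1}e^{\Delta/\tau_+}$ for $\Delta<0$ and $-\alpha\tau_-^{-1}e^{-\Delta/\tau_-}$ for $\Delta>0$. It has
\[
a_i=1-\alpha,\qquad b_i=\frac{\omega_d\tau_+}{1+\omega_d^2\tau_+^2}+\frac{\alpha\,\omega_d\tau_-}{1+\omega_d^2\tau_-^2}.
\]
Thus each column may take its own $(\alpha,\tau_+,\tau_-)$ from any fixed compact subset of $(0,1)\times(0,\infty)^2$. The rules may be arranged in space in any way.

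\section{The network of delayed excitatory inhibitory columns}

We join the columns by lateral excitation and keep inhibition local, in the spirit of Ref.~\cite{battaglia}:
\begin{align}
\dot m_{E,i}(t)&=-m_{E,i}(t)+\big[1-J_{I,i}m_{I,i}(t-d)\big],\label{eq:E}\\
\dot m_{I,i}(t)&=-m_{I,i}(t)+\Big[1+J_{E,i}m_{E,i}(t-d)+\sum_jW_{ij}m_{E,j}(t-d)\Big]+\sigma_i\xi_i(t).\label{eq:I}
\end{align}
The $\xi_i$ are independent standard Gaussian white noises. In Ref.~\cite{ss} there is one column, there is no noise, and the inputs in square brackets are rectified. We omit the rectification and return to it in Sec.~\ref{sec:threshold}. We assume:
\begin{itemize}
\item[(A2)] The inhibitory weights are fixed, with $1/2+1/\Lambda\le J_{I,i}\le1-1/\Lambda$.
\item[(A3)] The matrix $W$ is fixed, symmetric and nonnegative, with zero diagonal. Its graph is connected and its row sums are at most $\varepsilon$.
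\item[(A4)] $\sigma/\Lambda\le\sigma_i\le\Lambda\sigma$, with $0<\sigma\le\varepsilon$.
\end{itemize}
Here $\varepsilon\le\min(1,\omega_d)/2$ is a sufficiently small constant that depends only on $d$ and $\Lambda$. Assumptions (A1)--(A4) are in force throughout.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\Lambda$ and, for a lattice, on its dimension. In particular, they do not depend on $N$, $W$, $\sigma$ or the rules. We write $f\asymp f'$ if $cf'\le f\le Cf'$. For Hermitian matrices this refers to quadratic forms.

\subsection{Phase diagram}

Let $x_i=J_{E,i}J_{I,i}$ be the loop gain of column $i$, and put
\[
X=\diag(x_i),\qquad A_{ij}=\sqrt{J_{I,i}J_{I,j}}\;W_{ij},\qquad M=X+A .
\]
Note that $W_{ij}/2\le A_{ij}\le W_{ij}$. The mean excitatory rates $\mu_i$ solve
\begin{equation}\label{eq:mean}
(1+X+J_IW)\mu=(1-J_I)\mathbf 1,
\end{equation}
where $J_I=\diag(J_{I,i})$. The mean inhibitory rates are $(1-\mu_i)/J_{I,i}$. The inverse of the matrix on the left of Eq.~(\ref{eq:mean}) is $(1+X)^{-1}+O(\varepsilon)$, in the operator norms of both $\ell^2$ and $\ell^\infty$. Hence, for $0\le x_i\le\nu_d$,
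\begin{equation}\label{eq:mu}
c\le\mu_i\le\tfrac12-c,\qquad \bar\Gamma_i:=\mu_i(1-\mu_i)/J_{I,i}\asymp1 .
\end{equation}

Let $y_i$ be the deviation of $m_{E,i}$ from its mean, divided by $\sqrt{J_{I,i}}$. Let $z_i$ be the deviation of $m_{I,i}$, multiplied by $\sqrt{J_{I,i}}$. Then
\begin{equation}\label{eq:yz}
\dot y=-y-z(t-d),\qquad \dot z=-z+My(t-d)+\sigma T^{1/2}\xi,
\end{equation}
where $T=\diag(J_{I,i}\sigma_i^2/\sigma^2)\asymp1$. We call $J_{I,i}\sigma_i^2$ the \emph{effective noise level} of column $i$.

Each eigenvalue $\nu\ge-\varepsilon$ of $M$ gives the characteristic equation $g(s)^2+\nu=0$, with $g(s)=(1+s)e^{sd}$. Roots with $\re s\ge0$ obey $|1+s|^2\le|\nu|$, and there are none for $\nu=0$. Since
\[
g(i\omega)^2=(1+\omega^2)\,e^{2i(\omega d+\arctan\omega)},
\]
the only imaginary roots for $-1<\nu\le\nu_d$ are $\pm i\omega_d$, at $\nu=\nu_d$. For $\nu>0$ all crossings of the imaginary axis are to the right, because $ds/d\nu=[2\nu(d+(1+s)^{-1})]^{-1}$. The stable region of the phase diagram is therefore the bounded convex set
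\begin{equation}
\mathcal D=\{x\ge0:\ H\text{ is positive definite}\},\qquad H=\nu_d-M .
\end{equation}
On $\mathcal D$ the eigenvalues of $H$ lie in $(0,h_+]$, where $h_+=\nu_d+1/2$.

We write $G=H^{-1}$, $h$ for the smallest eigenvalue of $H$, and $\psi$ for its unit eigenvector. By the Neumann series and the Perron--Frobenius theorem, $G$ and $\psi$ have strictly positive entries. The number $h$ is the distance from the bifurcation. For small $h$, the root that is about to cross is
\begin{equation}\label{eq:root}
s=i\omega_d-\kappa h+O(h^2),\qquad \kappa=[2(1+d\nu_d-i\omega_d)]^{-1}.
\end{equation}
Both its damping and its frequency shift are of order $h$.

\subsection{Correlations}

Define
\[
\zeta(\omega)=-\nu_d-g(i\omega)^2,\qquad \delta(\omega)=|\omega^2-\omega_d^2|,\qquad P=(H+\zeta)^{-1},\qquad B=(H+\delta)^{-1}.
\]
By Eq.~(\ref{eq:yz}), $\langle y(t+\Delta)y(t)^{\mathsf T}\rangle=\int S(\omega)e^{i\omega\Delta}\,d\omega/2\pi$ with
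\begin{equation}
S(\omega)=\sigma^2PTP^*,
\end{equation}
and the cross-spectrum of $z$ and $y$ is $-g(i\omega)S(\omega)$. The diagonal entries $S_i=S_{ii}$ are real and even in $\omega$.

\begin{lemma}\label{lem:scalar}
For $0<\theta\le h_+$ and all real $\omega$,
\begin{equation}\label{eq:scalar}
|\theta+\zeta|\asymp\theta+\delta,\qquad
\int_0^\infty\frac{d\omega}{(\theta+\delta)^2}\asymp\frac1\theta,\qquad
\int_0^\infty\frac{d\omega}{\theta+\delta}\le\frac C{\sqrt\theta}.
\end{equation}
Moreover, $\Xi(\theta)=\int_0^\infty|\theta+\zeta|^{-2}d\omega$ satisfies $-\Xi'(\theta)\ge c\theta^{-2}-C$.
\end{lemma}

\begin{proof}
By symmetry take $\omega\ge0$. On $[0,h_+]\times[0,\infty)$ the function $\theta+\zeta(\omega)$ vanishes only at $(0,\omega_d)$. Near that point it equals $\theta+\zeta_1(\omega-\omega_d)+O((\omega-\omega_d)^2)$, where $\zeta_1=i/\kappa$ is not real. As $\omega\to\infty$ its modulus is asymptotic to $\omega^2$. Together with compactness, this gives the first estimate. The two integrals follow because $\delta\asymp|\omega-\omega_d|$ on $[0,2\omega_d]$ and $\delta\asymp\omega^2$ beyond.

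In $-\theta^2\Xi'(\theta)=\theta^2\int_0^\infty2\re(\theta+\zeta)\,|\theta+\zeta|^{-4}d\omega$, substitute $\omega=\omega_d+\theta u$. The new integrand is bounded in modulus by $C(1+|u|)^{-3}$. As $\theta\to0$ the integral therefore tends to
\[
\int_{-\infty}^\infty\frac{2\re(1+\zeta_1u)}{|1+\zeta_1u|^4}\,du=\frac{\pi}{|\im\zeta_1|}>0 .
\]
This value is found by differentiating $\int|\theta+\zeta_1u|^{-2}du=\pi/(\theta|\im\zeta_1|)$ at $\theta=1$. Away from $\theta=0$, $\Xi'$ is bounded.
\end{proof}

Let $\Sigma$ be the equal-time covariance matrix of $y$. Applying the lemma to each eigenvalue of $H$ gives, everywhere in $\mathcal D$,
\begin{equation}\label{eq:cov}
S(\omega)\asymp\sigma^2B^2,\qquad \Sigma\asymp\sigma^2G,\qquad
\int_0^\infty B_{ii}\,d\omega\le C(H^{-1/2})_{ii}\le C\,G_{ii}^{1/2}.
\end{equation}
The last step is Jensen's inequality.

\section{STDP induced flow on the phase diagram}

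Inserting the correlations in Eq.~(\ref{eq:stdp}) gives $\dot x_i=\lambda J_{I,i}F_i(x)$, clipped at zero, with
\begin{equation}\label{eq:F}
F_i=a_i\bar\Gamma_i-\int_0^\infty\chi_i(\omega)S_i(\omega)\,d\omega,\qquad
\chi_i(\omega)=\frac1\pi\re\Big[g(i\omega)\int K_i(\Delta)e^{i\omega\Delta}d\Delta\Big].
\end{equation}
Since $g(i\omega_d)=i\sqrt{\nu_d}$, we have $\beta_i:=\chi_i(\omega_d)=\sqrt{\nu_d}\,b_i/\pi\asymp1$. By (A1) the Fourier transform of $K_i$ is bounded and Lipschitz, so
\begin{equation}\label{eq:chi}
\chi_i(\omega)=\beta_i\,[1+\epsilon_i(\omega)],\qquad|\epsilon_i(\omega)|\le C\delta(\omega).
\end{equation}
Thus the mean rates potentiate the synapse and the local rhythm depresses it. The flow need not be a gradient flow, because each column weights the frequencies differently.

\begin{theorem}\label{thm:flow}
(a) Every solution that starts in $\mathcal D$ exists for all time and stays in $\mathcal D$. There is at least one fixed point in $\mathcal D$. There are constants $0<q_-<q_+$, depending only on $d$ and $\Lambda$, such that every fixed point satisfies
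\begin{equation}\label{eq:setpoint}
x_i>0,\qquad q_-\le\sigma^2G_{ii}\le q_+\qquad\text{for all }i.
\end{equation}
In particular, $\Var y_i\asymp1$ in every column.

(b) If the effective noise levels agree to within a factor $1+\varepsilon$, then the fixed point $x^*$ is unique, and every solution in $\mathcal D$ satisfies
\[
|x(t)-x^*|\le Ce^{-c\lambda t}\,|x(0)-x^*|
\]
in the Euclidean norm.
\end{theorem}

\begin{proof}[Proof of (a)]
By Eqs.~(\ref{eq:cov}) and (\ref{eq:chi}), and since $\delta B^2\le B$,
\[
\int_0^\infty S_i\,d\omega\asymp\sigma^2G_{ii},\qquad
\int_0^\infty|\epsilon_i|S_i\,d\omega\le C\sigma^2G_{ii}^{1/2}.
\]
With $q=\sigma^2G_{ii}$ and $\sigma\le1$, this gives $c-Cq-C\sqrt q\le F_i\le C-cq+C\sqrt q$. We can therefore choose $q_\pm$ so that
\begin{equation}\label{eq:sign}
F_i>0\ \text{ if }\ \sigma^2G_{ii}\le q_-,\qquad F_i<0\ \text{ if }\ \sigma^2G_{ii}\ge q_+ .
\end{equation}

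The field $F$ is smooth in a neighborhood of $\mathcal D$, and reflection at zero is a Lipschitz map on paths. Picard iteration gives unique local solutions that depend continuously on the initial weights.

For a given network, $\psi$ is continuous and strictly positive on the compact closure of $\mathcal D$, and $G_{ii}\ge\psi_i^2/h$. By Eq.~(\ref{eq:sign}) there is an $h_0>0$ such that all the $F_i$ are negative whenever $h\le h_0$. In that region no weight increases, so $h$ does not decrease. The compact convex sets $\{x\ge0:h(x)\ge h'\}$, with $0<h'\le h_0$, are thus invariant. This proves global existence in $\mathcal D$.

Take one such set that is nonempty. By Brouwer's theorem the time-$2^{-k}$ map has a fixed point in it for every $k$. The sets of these fixed points are compact and nested, and any point in their intersection is a fixed point of the flow.

At a fixed point $F_i\le0$ for all $i$, with equality where $x_i>0$. Hence $\sigma^2G_{ii}>q_-$ for all $i$, and $\sigma^2G_{ii}<q_+$ where $x_i>0$. Let $G_{\max}=\max_iG_{ii}$, which bounds every entry of $G$. The diagonal of $HG=1$ reads
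\[
(\nu_d-x_i)G_{ii}=1+\sum_jA_{ij}G_{ji}\le1+\varepsilon G_{\max}.
\]
If the maximum were attained where $x_i=0$, we would have $G_{\max}\le2$. This contradicts $\sigma^2G_{\max}>q_-$ when $\varepsilon$ is small. So $\sigma^2G_{\max}<q_+$. The same inequality now gives $\nu_d-x_i\le(\sigma^2+\varepsilon q_+)/q_-<1$, and hence $x_i>0$ for all $i$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\partial$ be the derivative with respect to $x$ in a direction $v\in\mathbb R^N$. We show that, everywhere in $\mathcal D$,
\begin{equation}\label{eq:mono}
\sum_i\frac{v_i}{\beta_i}\,\partial F_i\le-c|v|^2 .
\end{equation}
From Eq.~(\ref{eq:mean}), $\partial\mu=-(1+X+J_IW)^{-1}\diag(\mu_i)\,v$. With Eq.~(\ref{eq:mu}), the mean rates contribute
\begin{equation}\label{eq:meanpart}
\sum_i\frac{v_ia_i}{\beta_i}\,\partial\bar\Gamma_i
=-\sum_i\frac{a_i\mu_i(1-2\mu_i)}{\beta_iJ_{I,i}(1+x_i)}\,v_i^2+O(\varepsilon)|v|^2\le-c|v|^2 .
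\end{equation}

The contribution of the fluctuations diverges at the bifurcation, and so may the errors caused by the heterogeneity. We must show that the term with the right sign dominates. Put
\[
V=\diag(v_i),\qquad V'(\omega)=\diag(v_i\epsilon_i(\omega)),\qquad Q=\tr(VGVG),\qquad T_0=\min_iT_{ii}.
\]
Since $\partial P=PVP$,
\[
\sum_i\frac{v_i}{\beta_i}\,\partial\!\int_0^\infty\!\chi_iS_i\,d\omega
=2\sigma^2\re\int_0^\infty\!\tr\big[(V+V')PVPTP^*\big]d\omega=\sigma^2(T_0I_1+I_2+I_3),
\]
where
\begin{align*}
I_1&=2\re\int_0^\infty\tr[VPVPP^*]\,d\omega,\\
I_2&=2\re\int_0^\infty\tr[VPVP(T-T_0)P^*]\,d\omega,\\
I_3&=2\re\int_0^\infty\tr[V'PVPTP^*]\,d\omega .
\end{align*}

\emph{The main term.} Work in a real orthonormal eigenbasis of $H$, with eigenvalues $h_k$, and write $P_k=(h_k+\zeta)^{-1}$. Then $Q=\sum_{k,l}V_{kl}^2/(h_kh_l)$ and $|v|^2=\sum_{k,l}V_{kl}^2$. Symmetrizing in $k$ and $l$,
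\[
2\re\tr[VPVPP^*]=\sum_{k,l}V_{kl}^2\,(h_k+h_l+2\re\zeta)\,|P_k|^2|P_l|^2
=\sum_{k,l}V_{kl}^2\,\frac{|P_l|^2-|P_k|^2}{h_k-h_l},
\]
where the quotient is read as its limit if $h_k=h_l$. Its integral over $\omega$ is the mean of $-\Xi'$ between $h_k$ and $h_l$. The mean of $\theta^{-2}$ over this interval is $1/(h_kh_l)$. Lemma~\ref{lem:scalar} therefore gives
\begin{equation}\label{eq:I1}
I_1\ge cQ-C|v|^2 .
\end{equation}

\emph{The errors.} By Eq.~(\ref{eq:scalar}), $P=BU$, where $U$ is a function of $H$ with norm at most $C$. For a real diagonal matrix $Z$, let $\mathcal N(Z)=\tr(B^2ZBZ)$ be the squared Frobenius norm of $BZB^{1/2}$. For any matrix $T'$,
\begin{equation}\label{eq:CS}
\big|\tr[ZPVPT'P^*]\big|=\big|\tr[U^*(BZB^{1/2})U(B^{1/2}VB)UT']\big|
\le C\|T'\|\sqrt{\mathcal N(Z)\,\mathcal N(V)}.
\end{equation}
Using $(h_l+\delta)^{-1}\le1/h_l$ and Eq.~(\ref{eq:scalar}),
\[
\int_0^\infty\mathcal N(V)\,d\omega=\sum_{k,l}V_{kl}^2\int_0^\infty\frac{d\omega}{(h_k+\delta)^2(h_l+\delta)}\le CQ .
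\]
Next, $B^2\le\delta^{-2}$ and Eq.~(\ref{eq:chi}) give $\mathcal N(V')\le\delta^{-2}\tr(V'BV')\le C\sum_iv_i^2B_{ii}$. Also $\sum_iv_i^2G_{ii}=\tr(VGV)\le h_+Q$, because $G\ge1/h_+$ as a quadratic form. Hence, by Eq.~(\ref{eq:cov}),
\[
\int_0^\infty\mathcal N(V')\,d\omega\le C\sum_iv_i^2G_{ii}^{1/2}\le C|v|\,Q^{1/2}.
\]
Equation~(\ref{eq:CS}) and the Cauchy--Schwarz inequality in $\omega$ now yield
\[
|I_2|\le C\varepsilon Q,\qquad|I_3|\le CQ^{3/4}|v|^{1/2}.
\]
For small $\varepsilon$, Eq.~(\ref{eq:I1}) and Young's inequality give $T_0I_1+I_2+I_3\ge-C|v|^2$. Together with Eq.~(\ref{eq:meanpart}) and $\sigma\le\varepsilon$, this proves Eq.~(\ref{eq:mono}).

Integrate Eq.~(\ref{eq:mono}) along the segment between two solutions $x$ and $x'$, which lies in $\mathcal D$ by convexity. Clipping adds a nonnegative term to $\dot x_i$ only when $x_i=0\le x_i'$, and likewise for $x'$. It can therefore only reduce their distance. We obtain
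\[
\frac d{dt}\sum_i\frac{(x_i-x_i')^2}{J_{I,i}\beta_i}\le-c\lambda\,|x-x'|^2,
\]
which gives uniqueness and exponential convergence.
\end{proof}

Since $S_i\le C\sigma^2/\delta^2$, the frequencies farther than $\Omega$ from $\pm\omega_d$ carry a variance of at most $C\sigma^2/\Omega$. For weak noise, every column of the learned network thus oscillates near $\omega_d$ with an amplitude of order one.

For one column, Eq.~(\ref{eq:setpoint}) says that $h\asymp\sigma^2$. The critical rhythmogenesis of Ref.~\cite{ss} is recovered as $\sigma\to0$, while any noise keeps the column off the bifurcation. We now ask when a large network can return to it.

\section{The learned rhythm}

Theorems~\ref{thm:gap}--\ref{thm:spec} hold at every fixed point, and do not require nearly equal noise levels. They use learning only through Eq.~(\ref{eq:setpoint}). They would therefore also apply if the inhibitory weights were plastic, at any fixed point that satisfies (A2).

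Regard $W_{kl}$ as the conductance of a wire between columns $k$ and $l$. The Laplacian $L$ and the effective resistances are defined by \cite{lyons}
\[
\varphi\cdot L\varphi=\frac12\sum_{k,l}W_{kl}(\varphi_k-\varphi_l)^2,\qquad
R_{ij}=\max_\varphi\frac{(\varphi_i-\varphi_j)^2}{\varphi\cdot L\varphi},\qquad \mathcal R=\max_{i,j}R_{ij}.
\]
Resistances can only increase when conductances are reduced.

We write $e_i$ for the coordinate vectors and use two classical identities. For a positive definite matrix $Z$,
\begin{equation}\label{eq:var}
(Z^{-1})_{ii}=\max_f\frac{f_i^2}{f\cdot Zf}.
\end{equation}
For a positive vector $u$ and $f_k=u_k\varphi_k$, expanding the square gives the ground state transformation
\begin{equation}\label{eq:gs}
f\cdot Hf=\frac12\sum_{k,l}A_{kl}u_ku_l(\varphi_k-\varphi_l)^2+\sum_ku_k(Hu)_k\,\varphi_k^2 .
\end{equation}

\subsection{Distance from the bifurcation}

\begin{theorem}\label{thm:gap}
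At every fixed point,
\[
\sigma^2\min_i\,[(L+h)^{-1}]_{ii}\le q_+,\qquad \sigma^2\max_i\,[(L+h)^{-1}]_{ii}\ge q_-/2 .
\]
\end{theorem}

\begin{proof}
Equation~(\ref{eq:gs}) with $u=\psi$ gives
\[
\tfrac12\psi_{\min}^2\;\varphi\cdot(L+h)\varphi\le f\cdot Hf\le\psi_{\max}^2\;\varphi\cdot(L+h)\varphi .
\]
Apply Eq.~(\ref{eq:var}) at a column $i$ where $\psi$ is largest and at a column $j$ where it is smallest. We find $G_{ii}\ge[(L+h)^{-1}]_{ii}$ and $G_{jj}\le2[(L+h)^{-1}]_{jj}$. Equation~(\ref{eq:setpoint}) completes the proof.
\end{proof}

Neither the learned weights nor the arrangement of the rules appear in these bounds. To see their content, let $w(k)\ge0$ be an even function on $\mathbb Z^D\setminus\{0\}$ whose sum is at most $\varepsilon$ and whose support generates $\mathbb Z^D$. Place $N=n^D$ columns on a torus of side $n$. For $i\ne j$, let $W_{ij}$ be the sum of $w(k)$ over $k\equiv i-j\pmod n$. Put
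\[
\hat L(p)=\sum_kw(k)(1-\cos p\cdot k),\qquad
\gamma(\theta)=\int_{[-\pi,\pi]^D}\frac{dp}{(2\pi)^D}\,\frac1{\theta+\hat L(p)} .
\]
The random walk with jump rates $w$ spends an expected total time $\gamma(0)$ at its starting point. It is transient exactly when $\gamma(0)<\infty$.

\begin{corollary}\label{cor:lattice}
Fix $w$ and $\sigma$. For each $n$ choose any parameters that satisfy (A1)--(A4) and any fixed point. If $\sigma^2\gamma(0)<q_-/2$, then $h\to0$ as $n\to\infty$. If $\sigma^2\gamma(0)>q_+$, then $\liminf h>0$. Thus criticality is reached at some positive noise level if and only if the walk is transient.

For nearest-neighbor connections of weight $w$, with $\sigma^2\le cw$ and $n$ large enough,
\begin{equation}\label{eq:lowdim}
h\asymp\sigma^4/w\quad(D=1),\qquad \log(w/h)\asymp w/\sigma^2\quad(D=2).
\end{equation}
\end{corollary}

\begin{proof}
The diagonal entries of $(L+\theta)^{-1}$ have a common value $\gamma_n(\theta)$, which decreases in $\theta$. For $\theta>0$ it is a Riemann sum that converges to $\gamma(\theta)$. Theorem~\ref{thm:gap} reads $q_-/2\le\sigma^2\gamma_n(h)\le q_+$. So, for any fixed $\theta>0$ and large $n$, we have $h>\theta$ if $\sigma^2\gamma(\theta)>q_+$, and $h<\theta$ if $\sigma^2\gamma(\theta)<q_-/2$. This proves the first part. Equation~(\ref{eq:lowdim}) follows from $\gamma(\theta)=(\theta^2+4w\theta)^{-1/2}$ for $D=1$ and $\gamma(\theta)\asymp w^{-1}\log(1+w/\theta)$ for $D=2$.
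\end{proof}

\subsection{Coherence and effective resistance}

A small value of $h$ does not by itself mean that the columns oscillate together. Let $r_{ij}$ be the equal-time correlation coefficient of $m_{E,i}$ and $m_{E,j}$.

\begin{theorem}\label{thm:coh}
(a) On every network and at every fixed point,
\begin{equation}\label{eq:law}
\max_{i,j}\,(1-r_{ij})\asymp\min(1,\sigma^2\mathcal R).
\end{equation}
(b) If $\sigma^2\mathcal R\le q_-/4$, then $h\asymp\sigma^2/N$ and $\psi_i\asymp N^{-1/2}$ for all $i$. The collective variable $Y=\psi\cdot y$ satisfies
\[
\Var(y_i-\psi_iY)\le C\sigma^2\mathcal R\,\Var y_i\qquad\text{for all }i,
\]
and its spectrum is
\begin{equation}\label{eq:line}
S_Y(\omega)\asymp\frac{\sigma^2}{\big(\sigma^2/N+|\omega^2-\omega_d^2|\big)^2}.
\end{equation}
\end{theorem}

Learning controls only the diagonal of $G$. The following lemma shows how the diagonal controls the remaining entries. Put $\rho_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}\in(0,1]$. For a connected set $\mathcal U$ of columns, let $\mathcal R_{\mathcal U}$ be the largest effective resistance of the subnetwork on $\mathcal U$.

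\begin{lemma}\label{lem:res}
At every fixed point,
\[
\rho_{ij}^{-2}-1\ge\sigma^2R_{ij}/q_+,\qquad
\min_{i,j\in\mathcal U}\rho_{ij}^2\ge1-2\sigma^2\mathcal R_{\mathcal U}/q_- .
\]
\end{lemma}

\begin{proof}
Fix $i\ne j$ and let $u=Ge_j/\sqrt{G_{jj}}$, so that $u_k=\rho_{kj}\sqrt{G_{kk}}$. The vector $Hu$ vanishes outside $j$. For $f_j=0$, Eq.~(\ref{eq:gs}) is therefore the energy of $\varphi$ in a network with conductances
\begin{equation}\label{eq:cond}
A_{kl}\,\rho_{kj}\rho_{lj}\sqrt{G_{kk}G_{ll}} .
\end{equation}
Let $\tilde R$ be the resistance between $i$ and $j$ in that network. The maximum of $f_i^2/(f\cdot Hf)$ over vectors with $f_j=0$ is then $u_i^2\tilde R=\rho_{ij}^2G_{ii}\tilde R$. By Eq.~(\ref{eq:var}) and the Schur complement formula, it also equals $G_{ii}-G_{ij}^2/G_{jj}=(1-\rho_{ij}^2)G_{ii}$. Hence
\[
\rho_{ij}^{-2}-1=\tilde R .
\]
The conductances (\ref{eq:cond}) are at most $W_{kl}q_+/\sigma^2$, which gives the first inequality.

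For the second, choose the pair $(i,j)$ that minimizes $\rho$ on $\mathcal U$. Inside $\mathcal U$ the conductances are then at least $\rho_{ij}^2W_{kl}q_-/(2\sigma^2)$. So $\tilde R\le2\sigma^2\mathcal R_{\mathcal U}/(q_-\rho_{ij}^2)$, and multiplying by $\rho_{ij}^2$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
For a positive definite $Z$ and $i\ne j$, the minimum of $f\cdot Zf$ over $f=te_i-t^{-1}e_j$, $t>0$, is $2(\sqrt{Z_{ii}Z_{jj}}-Z_{ij})$. Since $\Sigma\asymp\sigma^2G$, it follows that
\[
1-r_{ij}\asymp1-\rho_{ij}\asymp1-\rho_{ij}^2 .
\]
Lemma~\ref{lem:res}, with $\mathcal U$ the whole network, proves (a).

For (b), let $\rho=\min_{i,j}\rho_{ij}$, so that $\rho^2\ge1/2$, and let $u_i=\sqrt{G_{ii}}\asymp1/\sigma$. Then $\rho u_iu_j\le G_{ij}\le u_iu_j$, and $G\psi=\psi/h$ gives
\[
\rho\,u_i\,(u\cdot\psi)\le\psi_i/h\le u_i\,(u\cdot\psi).
\]
All entries of $\psi$ are thus comparable. Hence $\psi_i\asymp N^{-1/2}$ and $1/h\asymp N/\sigma^2$.

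Moreover $1/h=\psi\cdot G\psi\le(u\cdot\psi)^2$, so $\psi_i^2/h=h(\psi_i/h)^2\ge\rho^2G_{ii}$. For $f=e_i-\psi_i\psi$ we obtain
\[
f\cdot Gf=G_{ii}-\psi_i^2/h\le(1-\rho^2)G_{ii}\le C\sigma^2\mathcal R\,G_{ii}.
\]
With $\Sigma\asymp\sigma^2G$, this is the variance bound. Finally $S_Y=\sigma^2(\psi\cdot T\psi)/|h+\zeta|^2$, and Lemma~\ref{lem:scalar} gives Eq.~(\ref{eq:line}).
\end{proof}

When $\sigma^2\mathcal R$ is small, nearly all the variance of every column lies in one shared spectral line. The width of this line is of order $\sigma^2/N$, and its peak is within $O(\sigma^2/N)$ of $\omega_d$. The independence of the frequency from the rules, which noise spoils in one column, is thus restored as $N\to\infty$.

The admissible noise level is independent of $N$ whenever $\mathcal R$ is bounded. This holds on expanders, since $\mathcal R$ is at most $2$ divided by the spectral gap of $L$. On a torus, $\mathcal R\le4N^{-1}\sum_{p\ne0}1/\hat L(p)$. This is bounded for nearest neighbors when $D\ge3$. It is also bounded on a two-dimensional sheet with long-range connections $w(k)\propto|k|^{-s}$, $2<s<4$, for which $\hat L(p)$ is of order $|p|^{s-2}$.

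\subsection{Power laws and the $1/f$ spectrum}

A sheet with nearest-neighbor connections is not exactly critical, by Eq.~(\ref{eq:lowdim}). It is nevertheless scale free over a wide range. Let $S_i^{\rm pow}$ be the spectrum of the fluctuations of the instantaneous power $y_i(t)^2$. Put $\Phi(\ell)=\ell$, $\log\ell$ and $1$ for $D=1$, $2$ and $3$, respectively.

\begin{theorem}\label{thm:spec}
There is a constant $c_0>0$ with the following property. Consider a torus of side $n$ in dimension $D\le3$, with nearest-neighbor weight $w$. Let $\ell$ be an integer with $2\le\ell\le n/6$ and $\sigma^2\Phi(\ell)\le c_0w$. Then at every fixed point, in every column, and for $w/\ell^2\le\Omega\le w$,
\begin{equation}
S_i(\omega_d\pm\Omega)\asymp S_i^{\rm pow}(\Omega)\asymp\sigma^2\,w^{-D/2}\,\Omega^{D/2-2}.
\end{equation}
\end{theorem}

On a large square lattice with $\sigma^2\le c_0w$, we may take $\ell=\lfloor e^{c_0w/\sigma^2}\rfloor$. The spectrum of the power is then of order $\sigma^2/(w\Omega)$ over a number of decades proportional to $w/\sigma^2$.

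The proof uses the continuous-time parabolic Harnack inequality of Delmotte \cite{delmotte}, in the following form. Let $\mathcal B_r$ be the ball of radius $r$ about $i$ in the graph distance of $\mathbb Z^D$. Suppose that the edge conductances $c_{kl}$ and the masses $m_k$ lie between two positive constants. Let $v\ge0$ solve $m_k\dot v_k=\sum_lc_{kl}(v_l-v_k)$ for $t>0$ and $k\in\mathcal B_{2r}$, where $r\ge1$. Then
\begin{equation}\label{eq:harnack}
v_k(t)\le C\,v_{k'}(t+r^2)\qquad\text{for }t\ge r^2\text{ and }k,k'\in\mathcal B_r,
\end{equation}
with $C$ depending only on $D$ and the two constants. (General masses reduce to those of Ref.~\cite{delmotte} by adding loops and rescaling time.)

\begin{proof}
\emph{A bounded harmonic function.} Let $\mathcal U$ be the cube of side $m=4\ell+3<n$ centered at $i$. The normalized eigenvectors of its Laplacian are products of cosines, indexed by $p\in\{0,\dots,m-1\}^D$. They are bounded by $Cm^{-D/2}$, and their eigenvalues are at least $cw|p|^2/m^2$. Therefore
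\[
\mathcal R_{\mathcal U}\le\frac{Cm^{2-D}}w\sum_{p\ne0}|p|^{-2}\le\frac{C\Phi(\ell)}w .
\]
For small $c_0$, Lemma~\ref{lem:res} gives $\rho_{kl}\ge1/2$ on $\mathcal U$. Choose $j\in\mathcal U$ at distance $2\ell+1$ from $i$, and put $u=\sigma^2Ge_j$. Then $u\asymp1$ on $\mathcal U$ and $Hu=0$ on $\mathcal B_{2\ell}$.

\emph{The heat kernel.} Let $\Pi_t=e^{-tH/w}$, a symmetric matrix with nonnegative entries. For any $l$, the function $v_k(t)=\Pi_t(k,l)/u_k$ solves
\[
u_k^2\,\dot v_k=\sum_{k'}\frac{A_{kk'}}w\,u_ku_{k'}(v_{k'}-v_k)\qquad\text{for }k\in\mathcal B_{2\ell}.
\]
So $\Pi_t(\cdot,l)$ obeys Eq.~(\ref{eq:harnack}) for all integers $1\le r\le\ell$. As $\Pi_t(i,i)$ decreases in $t$,
\[
r^D\,\Pi_{r^2}(i,i)^2\le C\sum_k\Pi_{2r^2}(k,i)^2=C\,\Pi_{4r^2}(i,i)\le C\,\Pi_{r^2}(i,i).
\]
Thus $\Pi_{r^2}(i,i)\le Cr^{-D}$.

For a lower bound take $f=u\varphi$, with the tent function $\varphi_k=\max(0,1-\mathrm{dist}(k,i)/r)$. Then $|f|^2\asymp r^D$ and $\sum_kf_k\le Cr^D$, and Eq.~(\ref{eq:gs}) gives $f\cdot Hf\le Cwr^{D-2}$. Jensen's inequality yields $f\cdot\Pi_{r^2}f\ge cr^D$. Hence $\Pi_{r^2}(k,l)\ge cr^{-D}$ for some $k,l\in\mathcal B_r$. Applying Eq.~(\ref{eq:harnack}) in each of the two arguments gives $\Pi_{3r^2}(i,i)\ge cr^{-D}$. By monotonicity,
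\begin{equation}\label{eq:heat}
\Pi_t(i,i)\asymp(1+t)^{-D/2}\quad(t\le\ell^2),\qquad\Pi_t(i,i)\le C\ell^{-D}\quad(t\ge\ell^2).
\end{equation}

\emph{The spectrum of the activity.} Define
\[
\mathcal S(\Omega)=\sigma^2[(H+\Omega)^{-2}]_{ii}=\frac{\sigma^2}{w^2}\int_0^\infty t\,e^{-\Omega t/w}\,\Pi_t(i,i)\,dt .
\]
This function decreases, and $\mathcal S(2\Omega)\ge\mathcal S(\Omega)/4$. By Eq.~(\ref{eq:cov}), $S_i(\omega)\asymp\mathcal S(\delta(\omega))$, and so $S_i(\omega_d\pm\Omega)\asymp\mathcal S(\Omega)$ for $0\le\Omega\le\omega_d$.

Let $t_0=w/\Omega\in[1,\ell^2]$. By Eq.~(\ref{eq:heat}), the times $t_0/2\le t\le t_0$ contribute at least $ct_0^{2-D/2}$ to the integral, and the times $t\le\ell^2$ contribute at most $Ct_0^{2-D/2}$. Later times contribute at most $C\ell^{-D}t_0^2\le Ct_0^{2-D/2}$. Hence $\mathcal S(\Omega)\asymp\sigma^2w^{-D/2}\Omega^{D/2-2}$.

\emph{The spectrum of the power.} Since $y_i$ is Gaussian,
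\[
S_i^{\rm pow}(\Omega)=\frac1\pi\int_{-\infty}^\infty S_i(\omega)\,S_i(\omega+\Omega)\,d\omega .
\]
Here $\Omega\le w\le\omega_d/4$, so at least one of $\omega$ and $\omega+\Omega$ lies at a distance $\Omega/2$ or more from both $\pm\omega_d$. The corresponding factor is at most $C\mathcal S(\Omega)$, and the other integrates to at most $2\pi\Var y_i\le C$. This gives the upper bound.

For the lower bound keep only $\omega_d\le\omega\le\omega_d+\Omega$, which contributes at least $c\,\mathcal S(\Omega)\int_0^\Omega\mathcal S$. By Eq.~(\ref{eq:heat}),
\[
[(H+\Omega)^{-1}]_{ii}=\frac1w\int_0^\infty e^{-t/t_0}\,\Pi_t(i,i)\,dt\le\frac{C\Phi(\ell)}w .
\]
Therefore $\int_0^\Omega\mathcal S=\sigma^2G_{ii}-\sigma^2[(H+\Omega)^{-1}]_{ii}\ge q_--Cc_0\ge q_-/2$ for small $c_0$.
\end{proof}

\subsection{Comparison with a single control parameter}

A homogeneous lattice can be brought to its bifurcation by adjusting one parameter. We now show that such an adjustment cannot produce a coherent rhythm of bounded power once the weights contain independent errors, however small. The proof is a version of Lifshitz's rare region argument \cite{kirsch}.

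Consider nearest-neighbor tori with fixed $D$, $w$ and $\sigma$. For each $n$, let $x^0$ be nonrandom loop gains whose eigenvector $\psi^0$ has a ratio $\psi^0_{\max}/\psi^0_{\min}$ bounded in $n$. Homogeneous networks qualify, and so do the fixed points of Theorem~\ref{thm:coh}(b). At those fixed points the population average $\bar m=N^{-1}\sum_im_{E,i}$ has $\Var\bar m\asymp1$, by Eq.~(\ref{eq:cov}) and Lemma~\ref{lem:res}.

\begin{proposition}\label{prop:global}
Let $\eta_i$ be independent copies of a fixed, bounded, nonconstant random variable, and fix $C_0$. Consider the gains $x_i=x_i^0-\eta_i+\tau$. The supremum of $\Var\bar m$, over all shifts $\tau$ for which $x\in\mathcal D$ and $N^{-1}\sum_i\Var y_i\le C_0$, tends to zero in probability as $n\to\infty$. (An empty supremum is zero.)
\end{proposition}

\begin{proof}
In this proof constants may depend on all the fixed data, but not on $n$ or $\tau$. After absorbing constants into $\tau$, we have $H=H^0+\diag(\eta_i)-\tau$, where $H^0\psi^0=0$ and $\eta_i$ has essential infimum $0$. Let $\tau_n\ge0$ be the smallest eigenvalue of $H^0+\diag(\eta_i)$. Stability requires $\tau<\tau_n$.

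For each $r$, with probability tending to one, some ball of radius $r$ has $\eta_i\le1/r$ throughout. Testing with $\psi^0$ times a tent function on that ball gives $\tau_n\le C/r$. So $\tau_n\to0$ in probability.

Fix $\eta_*>0$ with $\Pr(\eta_i\ge\eta_*)>0$. Divide the torus into boxes with sides between $r$ and $2r$, and call a box good if it contains a column with $\eta_i\ge\eta_*$. The fraction $\vartheta$ of columns outside good boxes has mean at most $\Pr(\eta_i<\eta_*)^{r^D}$. Use Eq.~(\ref{eq:gs}) with $u=\psi^0$, and join each column of a good box to such a column by a path inside the box. For every $f$ this gives
\[
\sum_{i\text{ in good boxes}}f_i^2\le C_r\,f\cdot[H^0+\diag(\eta_i)]f\le C_r\big(f\cdot Hf+\tau_n|f|^2\big).
\]
By the Cauchy--Schwarz inequality,
\[
\frac1N\Big(\sum_if_i\Big)^2\le2C_r\,f\cdot Hf+2(C_r\tau_n+\vartheta)|f|^2 .
\]
Take $f=G\mathbf 1$ and $\Theta=\mathbf 1\cdot G\mathbf 1$. Then $\sum_if_i=f\cdot Hf=\Theta$ and $|f|^2\le\Theta\tr G\le CN\Theta$. By Eq.~(\ref{eq:cov}) and the positivity of the entries of $G$,
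\[
\Var\bar m\le C\Theta/N^2\le C\,(C_r/N+C_r\tau_n+\vartheta).
\]
Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\subsection{The firing threshold}\label{sec:threshold}

The examples of Ref.~\cite{ss} use nearly balanced rules, with $\alpha$ close to one. For such rules the learned rhythm has a small amplitude and rarely reaches the firing threshold.

\begin{proposition}\label{prop:thr}
Replace the lower bound on $a_i$ in (A1) by $a/\Lambda\le a_i\le a\Lambda$, where $0<a\le1$, and let $\sigma^2\le a\varepsilon^2$. Hold the weights at any fixed point. With probability at least $1-CN(1+t)e^{-c/a}$, all the bracketed inputs in Eqs.~(\ref{eq:E}) and (\ref{eq:I}) stay positive during a given interval of length $t$ in the stationary state. On that event the activity also solves the rectified equations.
\end{proposition}

\begin{proof}
Dividing Eq.~(\ref{eq:F}) by $a$ replaces $a_i$ by $a_i/a$ and $\sigma^2$ by $\sigma^2/a$. The proof of Theorem~\ref{thm:flow} uses the rules only through the bounds on the coefficients $a_i$ and $\chi_i$. Hence $\sigma^2G_{ii}\asymp a$.

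Since $\int_0^\infty(1+\omega^2)(\theta+\delta)^{-2}d\omega\le C/\theta$, both $y_i$ and $z_i$ have variance at most $Ca$. By Eq.~(\ref{eq:yz}), their increments over a time $t'\le1$ have variance at most $Cat'$. The inputs are Gaussian processes with the same bounds, and their means are at least $c$ by Eq.~(\ref{eq:mu}).

By Dudley's entropy bound and the Borell--TIS inequality \cite{adler}, the largest deviation of an input from its mean in a unit interval exceeds $C\sqrt a+u$ with probability at most $2e^{-cu^2/a}$. A union bound over inputs and unit intervals completes the proof.
\end{proof}

\section{Discussion}

Earlier theories of rhythmogenesis by STDP considered two interacting populations \cite{soloduchin,shamir,ss}. We have taken the loop, the learning equation and the idea of critical rhythmogenesis from Socolovsky and Shamir \cite{ss}. Within the linear model, our results describe what becomes of this idea in a noisy network. Each synapse keeps the power of its own column between two bounds. Whether these local constraints produce one critical rhythm is then decided by the resistance of the lateral connections.

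The idea that slow feedback can hold a system near a bifurcation is older. It was proposed for synaptic plasticity by Bienenstock and Lehmann \cite{bienenstock} and for hair cells by Camalet and colleagues \cite{camalet}. Moreau, Sontag and Arcak proved convergence for systems of first and second order \cite{moreau}. In large systems, self-tuning has been studied with anti-Hebbian rules \cite{magnasco} and observed in simulations of spiking networks with STDP \cite{khoshkhou}.

The closest extended model is that of Momi and colleagues \cite{momi}. There, each segment of a linear, noise-driven cochlea regulates its own mean square displacement, and numerical results show that many localized modes approach instability. In our model the columns share one resonance. We prove that local feedback then selects a single extended mode when $\sigma^2\mathcal R$ is small, with estimates that are uniform in the size of the network and the arrangement of the rules.

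Recently, McClain and colleagues showed that one global gain can hold a symmetric random network at the edge of stability \cite{mcclain}; see also Ref.~\cite{chen}. Proposition~\ref{prop:global} shows that on a disordered lattice, a common shift of all the loop gains cannot give a coherent rhythm of bounded power. Local STDP can do so, in three or more dimensions and for weak enough noise.

If $q_-$ and $q_+$ were equal, Eq.~(\ref{eq:setpoint}) would be the saddle point equation of a ferromagnet with infinitely many spin components. On a homogeneous lattice this is the spherical model \cite{berlin,stanley}, whose transition is a form of Bose--Einstein condensation. Burioni, Cassi and Destri related its critical behavior on general graphs to the spectral dimension \cite{burioni}, and Titov and Trombettoni recently studied the site-dependent constraints \cite{titov}. The role of transience is familiar from the Mermin--Wagner theorem and its converse on graphs \cite{mermin,inverse}. In those works the constraints are imposed and the system is in equilibrium. Here they are learned, they hold only up to constants, and the activity obeys a delay equation.

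Effective resistance also governs the fluctuations of linear diffusively coupled units \cite{bamieh}, as was recently noted for cortical phase oscillators in the harmonic approximation \cite{unity}. There the Laplacian form of the coupling is assumed, whereas here it has to emerge from learning. The use of conductances that depend on the unknown field, as in Lemma~\ref{lem:res}, has a precedent in the work of Disertori, Spencer and Zirnbauer \cite{dsz}.

Self-organized criticality was introduced as an explanation of $1/f$ noise \cite{btw}, and the exponents of Theorem~\ref{thm:spec} are those of noisy diffusion \cite{grinstein}. The theorem shows that heterogeneous STDP rules produce them in every column, with no conservation law built into the rate equations.

The model makes two predictions. Changing the local rules within the admissible class should change the local amplitudes, while leaving the frequency of a coherent rhythm almost unchanged. Removing long-range connections from a large sheet should destroy global coherence, while leaving the local amplitudes of the same order.

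Several restrictions remain. The limit of slow learning is taken before the limit of large networks. At a fixed learning rate, plasticity will respond to the slowest fluctuations, and our formulas need not hold on those timescales. Proposition~\ref{prop:thr} concerns the activity at the learned weights and does not prove that learning converges in the rectified network. When the effective noise levels differ widely, we have described all fixed points but have not shown that they attract. Finally, we have not treated unequal delays, strong or asymmetric lateral connections, or spiking neurons.

\end{document}
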